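# Minimal Intervention via Guardian Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

A driving instructor teaches both by taking the wheel and by leaving it alone. The guardian of Expert Guided Policy Optimization does the same: it accepts an action that is likely under a stochastic expert, and otherwise takes over with one sampled action. We ask how many takeovers this guardian must perform over the whole life of a learner.

Suppose the expert is one of $N$ candidates and passes its own likelihood test with probability at least $q$. We determine the minimax number of takeovers for large $N$ and small $q$, including the leading constant. For Gaussian steering and throttle it is $\ln N/\sqrt{q\ln(1/q)}$, although either of the guardian's two signals alone costs about $(\ln N)/q$. We give the corresponding formula in every action dimension. For arbitrary experts the answer is $\ln N/(q\ln\ln(1/q))$. With known covariance, the learner can also name the expert's exact mean action in all but $O(\ln N)$ rounds, at no extra leading cost. The upper bounds hold for all dynamics and do not depend on the length of training.

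## 1 Introduction

Peng, Li, Liu and Zhou [1] protect a learning driver with a *guardian*, which consists of an expert policy $\mathcal E$ and a switch. The switch lets an action $a$ through in state $s$ if $\mathcal E(a|s)\ge\eta$. Otherwise a sample from the expert is executed and shown to the learner. Their method, Expert Guided Policy Optimization (EGPO), discourages such takeovers with a Lagrangian penalty.

Two of their findings motivate this work. First, EGPO learns to drive even when the environment reward is set to zero, so the guardian alone is a teacher. Second, their risk bound improves as the confidence level $\eta$ rises, while the measured performance eventually falls. Both findings lead to a question that their analysis does not address. *How many takeovers does it take to learn from this guardian, and how does that number depend on its strictness?*

The guardian gives two kinds of feedback. A demonstration is noisy, and under a strict guardian it would usually fail the guardian's own test. An acceptance is noiseless, but it is rare until the learner is nearly right. We show that the two together are polynomially more useful than either alone. Our learners, which we call *Guardian Probing*, use demonstrations to narrow a search and use acceptances to finish it.

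This work makes three contributions. (1) We find the sharp takeover cost for Gaussian experts with state-dependent means and covariances, and for arbitrary experts. (2) We show that probing the switch recovers the mean of a noisy parametric expert to accuracy $\alpha$ at a cost logarithmic in $1/\alpha$. (3) We find the optimal cost of each signal separately, which proves that the improvement needs both.

## 2 Related Work

**Safe RL.** The theorem of [1] bounds the discounted risk of the guarded policy. Wagener et al. [2] and Xue et al. [3] bound safety or return for switches based on value functions. We keep the likelihood switch of [1] and study the total number of takeovers.

**Learning from Demonstration.** DAgger [4] collects expert labels at the learner's states. Foster et al. [5] give minimax rates for imitation from sampled actions. Sekhari et al. [6], Sriraman et al. [7] and Lee et al. [8] study noisy experts. In these models the learner receives expert actions, but no verdict on its own action. Proposition 4 shows that such labels cannot give our rates.

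**Human-in-the-loop RL.** The idea that non-intervention is informative appears in Expert Intervention Learning [9], which has a no-regret guarantee, and in MILE [10]. RLIF [11] treats interventions as negative rewards. Pronovost et al. [12] show that avoiding interventions can leave the policy underdetermined. Theorem 3 shows that active probing can nevertheless recover a Gaussian expert.

**Mistake bounds.** The closest results concern learning with several correct answers. When every demonstration is correct, Joshi et al. [13] obtain $\log_2N$ mistakes by doubling weights, and Pour et al. [14] characterize the optimal deterministic bound. Adapting the doubling argument to the guardian gives $(\log_2N)/q$. With $K$ labels and accept/reject feedback alone, Filmus et al. [15] prove the rate $\Theta(K\log_KN)$. For Gaussian experts, where $1/q$ plays the role of $K$, Theorem 1 improves on both rates by a power of $q$.

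We use several established ideas: the weight potential behind the halving algorithm [16], the comparison of cost with information gained [17], Huber's location estimate [18], and the change of measure in the strong converse for channel coding [19]. Learning a function accurately from threshold feedback and a finite cover follows the approach of contextual search [20].

## 3 Guardian Probing

### 3.1 Overview of the Takeover Problem

In round $t=1,2,\dots$ the environment presents a state $s_t$, which may depend in any way on the past and on the expert. This includes any sequence of episodes in any Markov decision process. The learner proposes a possibly random action $a_t$. The proposal is *accepted* if it lies in the confident set
$$
\mathcal A_\eta(s_t)=\{a:\mathcal E(a|s_t)\ge\eta\}.
$$
Otherwise there is a *takeover*, and the learner sees a fresh sample $X_t\sim\mathcal E(\cdot|s_t)$. As in the zero-reward ablation of [1], there is no reward. The learner has no other access to $\mathcal E$.

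**Assumption 1 (Candidates and confident mass).** The expert is one of $N$ known candidate policies. At every state, each candidate gives probability at least $q$ to its own confident set.

For a nondegenerate Gaussian on $\mathbb R^k$, the confident set is a Mahalanobis ball about the mean. Assumption 1 says that its radius is at least $r$, where $q=\Pr(\chi_k^2\le r^2)$. Raising $\eta$ lowers $r$ and $q$. For steering and throttle, $k=2$ and $q=1-e^{-r^2/2}$.

A single state gives a heuristic for the answer. After $n$ demonstrations, the mean is known to within about $n^{-1/2}$. A proposal in that region is accepted with probability about $(r\sqrt n)^k$. The first acceptance should therefore come when $n(r\sqrt n)^k\approx1$, that is, at $n\approx r^{-2k/(k+2)}$. The main theorem shows that this exponent holds even if no state ever repeats.

Let $M_N$ be the minimax expected number of takeovers over all rounds, for the worst list of $N$ candidates of a given type. The learner knows the list, and must succeed for every true candidate and every environment. We write $M_N\simeq R\ln N$ if, as $q\to0$,
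$$
\sup_{N\ge2}\frac{M_N}{\ln N}\le(1+o(1))R
\qquad\text{and}\qquad
\liminf_{N\to\infty}\frac{M_N}{\ln N}\ge(1-o(1))R.
$$
We write $\asymp$ when positive constants depending on $k$ replace the factors $1\pm o(1)$.

**Theorem 1 (Takeover cost of a Gaussian expert).** *Fix $k$. For Gaussian candidates with arbitrary state-dependent means and covariances,*
$$
M_N\simeq\frac{\ln N}{\kappa_k(r)},
\qquad
\kappa_k(r)=\frac12\Big(2k\,r^k\ln\frac1r\Big)^{2/(k+2)}.
$$
*In particular, $M_N\simeq \ln N/\sqrt{q\ln(1/q)}$ for $k=2$. The lower bound holds with identity covariance, means in the unit ball and i.i.d. states.*

For other densities, a demonstration outside the confident set may say almost nothing about where that set lies. The improvement over $1/q$ then shrinks to a double logarithm.

**Theorem 2 (Takeover cost of an arbitrary expert).** *For arbitrary candidates and action spaces, $M_N\le(\log_2N)/q$ for every $q\in(0,1]$, and*
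$$
M_N\simeq\frac{\ln N}{q\ln\ln(1/q)}.
$$
*The lower bound holds with finitely many actions, i.i.d. states and $\eta=q$.*

On a finite action space, a nonempty confident set has mass at least $\eta$. Theorem 2 therefore gives the sharp cost in terms of the confidence level alone.

An accepted action may still be far from the expert's mean. So we also ask the learner to announce a guess $\hat\mu_t$ of that mean before receiving feedback. The guess need not equal the proposal. The next theorem replaces Assumption 1 by a covering condition, which allows infinite classes.

**Theorem 3 (Recovery of the mean action).** *Let $\mathcal E(\cdot|s)=\mathcal N(\mu(s),I_k)$, with confident radius $r>0$. Suppose one of $N$ known maps is uniformly within $\delta$ of $\mu$, where $0\le\delta\le\min(1,r)/(64\sqrt k)$. Call a round bad if it has a takeover or if $|\hat\mu_t-\mu(s_t)|>84k\delta$.*

*(a) For all $k$ and $r$, some learner has at most $32\ln N/\min(1,r)^2$ bad rounds in expectation.*

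*(b) For fixed $k$ and $r\to0$, some learner has at most $(1+o(1))\ln N/\kappa_k(r)$ bad rounds in expectation.*

*(c) For all $k$ and $r$ and all large $N$, the worst case requires $\frac13\ln N$ expected takeovers, even with $\delta=0$ and no guessing.*

With $\delta=0$, the guess is exact outside the bad rounds. By (b) and Theorem 1, this has the same leading cost as merely avoiding takeovers.

For an infinite class, take $\mu(s)=W\phi(s)$ with $|\phi(s)|\le1$, where $W$ has $p$ entries and $\|W\|_F\le1$. This class has a $\delta$-cover of size $(3/\delta)^p$. For $r\ge1$, accuracy $\alpha\le1$ therefore costs at most $32p\ln(252k/\alpha)$ bad rounds in expectation.

All proofs are in the Appendix.

### 3.2 Learning from Acceptance and Partial Demonstration

The learner keeps a probability vector $w$ on the candidates, initially uniform. The verdict of the switch is used for *elimination*: candidates that contradict it receive weight zero.

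Demonstrations are used for a *tilt*. Let $m_j$ be the mean of candidate $j$ at the current state, and fix $0<\tau<1$. Huber's loss is $H(x)=x^2/2$ for $0\le x\le\tau$ and $H(x)=\tau x-\tau^2/2$ for $x>\tau$. Choose a center $c$ minimizing $\sum_jw_jH(|m_j-c|)$. Let $\psi_j$ be the projection of $m_j-c$ onto the ball of radius $\tau$ about the origin. Stationarity at $c$ gives
$$
\sum_jw_j\psi_j=0,\qquad |\psi_j|\le\tau. \tag{1}
$$
After a demonstration $X$, the tilt multiplies $w_j$ by
$$
g_j(X)=\exp\big(\psi_j\cdot(X-c)-|\psi_j|^2/2\big). \tag{2}
$$
All updates are followed by normalization.

### 3.3 Intervention Minimization via Randomized Search

If some action is accepted by candidates of large total weight, the learner proposes it. A takeover then eliminates that weight.

Otherwise the learner performs a *search step*. It sets $\tau^2=2\kappa_k(r)$ and proposes $c+\xi$, where $\xi$ has the Epanechnikov density
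$$
\lambda(x)=\frac{k+2}{2v_k\tau^{k+2}}\,(\tau^2-|x|^2)_+ \tag{3}
$$
and $v_k$ is the volume of the unit ball.

This density balances the two signals. Suppose the true mean is at distance $D\le\tau$ from $c$. The tilt raises the true log-weight by about $D^2/2$ in expectation. The rare acceptances contribute about $(\tau^2-D^2)/2$. The total is about $\kappa_k(r)$ for every such $D$.

Recovering the mean needs one more move. When much of the weight sits near a single point, the learner guesses that point and proposes an action just inside the edge of its confident set, in a random direction. A correct guess passes this test. A wrong guess causes a takeover with constant probability, even if the error is far below the expert's noise.

## 4 Comparisons

### 4.1 Results

Table 1 collects the proved rates for two-dimensional actions.

| Expert | Feedback | Rejected proposals per unit of $\ln N$ |
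|---|---|---|
| Gaussian | A demonstration every round, no verdict | $\Theta(1/q)$ |
| Gaussian | Verdict only | $\Theta\big(1/(q\ln(1/q))\big)$ |
| Arbitrary | Guardian | $(1+o(1))/(q\ln\ln(1/q))$ |
| Gaussian | Guardian | $(1+o(1))/\sqrt{q\ln(1/q)}$ |

*Table 1: Minimax costs as $q\to0$. The three Gaussian rows hold on the same family: $k=2$, identity covariance, and means in the unit ball.*

**Training safety.** Peng et al. assume that the expert acts unsafely with probability at most $\epsilon$ at each state. There are two simple cases in which every accepted action is then safe.

- The action space is finite and $\eta>\epsilon$. An unsafe action has probability at most $\epsilon$, so it is rejected.
- The expert is Gaussian, the safe actions form a convex set, and the confident radius $r$ satisfies $\Phi(-r)>\epsilon$, where $\Phi$ is the standard normal distribution function. An unsafe accepted action would lie on the boundary of an unsafe open half-space of mass at least $\Phi(-r)$.

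In both cases, a learner with $M$ expected takeovers has at most $\epsilon M$ expected unsafe steps in all of training, without discounting.

**Test safety.** Choose one of the first $n$ training episodes uniformly. Deploy the learner from its internal state at the start of that episode, and report every proposal to it as accepted. This run can be coupled to the guarded episode until the first takeover. It therefore leaves the confident sets with probability at most $M/n$, for any episode length.

### 4.2 Ablation Studies

We remove each signal in turn, and continue to count proposals outside the confident set.

**Proposition 4 (Cost of one signal).** *Fix $k$, and consider Gaussian candidates with identity covariance and means in the unit ball.*

*(a) With a demonstration in every round but no verdict, $M_N\asymp r^{-2}\ln N$.*

*(b) With the verdict but no demonstrations, $M_N\asymp \ln N/(r^k\ln(1/r))$.*

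Since $2k/(k+2)<\min(2,k)$, the guardian is polynomially better than either signal in every fixed dimension. Taking $r=\alpha$ in (a) also shows that demonstrations alone need order $\alpha^{-2}\ln N$ rounds with error above $\alpha$. On the same candidates, a guardian of radius at least one gives exact guesses outside $32\ln N$ expected rounds.

## 5 Conclusion

We have determined the number of takeovers needed to learn from the likelihood guardian, with sharp constants for Gaussian and for arbitrary experts. The results assume a realizable expert and an exact threshold, and the lower bounds take $N\to\infty$ first. The learners keep one weight per candidate and do not optimize reward. Efficient versions for large classes, and human guardians with inconsistent thresholds, remain open.

## Appendix: Proof of Main Theorems

***Notations.*** The index $\star$ denotes the true candidate, or in Theorem 3 a fixed map within $\delta$ of $\mu$. We omit the current state. Balls $B(a,R)$ are closed, and $w(B)$ is the weight of the candidates whose means lie in $B$. The binary entropy in nats is $h$. In the upper bounds, all $o(1)$ terms are uniform over $N$, weights and states.

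The *gain* of an update $w\to w'$ is $\ln(w'_\star/w_\star)$. Elimination never removes $\star$. Eliminating weight $x$ gains at least $x$, and leaving weight $x$ gains $\ln(1/x)$. By concavity, the gain of a convex combination of updated vectors is at least the same combination of their gains.

For $u$ uniform on the unit sphere of $\mathbb R^k$ and $x\ge0$,
$$
|v|>4\sqrt k\,x\quad\Longrightarrow\quad\Pr(|u\cdot v|\le x)\le\tfrac14. \tag{4}
$$
Indeed, the probability is $0$ for $k=1$ and $\frac2\pi\arcsin(x/|v|)$ for $k=2$. For $k\ge3$, a coordinate of $u$ has density at most $\sqrt{k/(2\pi)}$.

***Lemmas.*** The first four lemmas serve the upper bounds. The fifth gives all the lower bounds.

**Lemma 5 (Potential).** *Let $F_t$ be an event in round $t$. Suppose that, conditionally on the past and the current state, the expected gain is always at least $\kappa\Pr(F_t)$. Then $\sum_t\Pr(F_t)\le(\ln N)/\kappa$.*

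*Proof.* The potential $\ln(1/w_\star)$ starts at $\ln N$ and is nonnegative. Its expectation falls by at least $\kappa\Pr(F_t)$ in round $t$. ∎

**Lemma 6 (Gain of the tilt).** *Let $X\sim\mathcal N(\mu,\Sigma)$ with $|\mu-m_\star|\le\delta$ and $\|\Sigma-I\|_{\rm op}\le\beta$. Put $D=|m_\star-c|$. The tilt (2) has expected gain at least*
$$
\frac{1-\tau^2}{2}\min(D,\tau)^2-2\tau\delta-\frac{\beta\tau^2}{2}.
$$

*Proof.* First,
$$
\mathbb E\ln g_\star=\psi_\star\cdot(\mu-c)-|\psi_\star|^2/2\ge H(D)-\tau\delta.
$$
A mean-zero variable $Y\in[-b,b]$ satisfies $\mathbb Ee^Y\le\cosh b$ by convexity. Hence (1) gives
$$
\mathbb E\sum_jw_jg_j
\le e^{\beta\tau^2/2}\sum_jw_je^{\psi_j\cdot(\mu-c)}
\le e^{\beta\tau^2/2}\cosh(\tau D+\tau\delta)
\le e^{\beta\tau^2/2+\tau\delta}\cosh(\tau D).
$$
By Jensen's inequality, the expected gain is at least $f(D)-2\tau\delta-\beta\tau^2/2$, where $f(D)=H(D)-\ln\cosh(\tau D)$. For $D\le\tau$, the bound $\ln\cosh x\le x^2/2$ gives $f(D)\ge(1-\tau^2)D^2/2$. For $D\ge\tau$, we have $f'(D)=\tau(1-\tanh(\tau D))>0$, so $f(D)\ge f(\tau)$. ∎

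**Lemma 7 (Gain of the search step).** *Fix $k$, let $r\to0$, and set $\tau^2=2\kappa_k(r)$ and $D=|m_\star-c|$. Suppose that:*

- *the true confident set contains $B(\mu,r')$, where $r'=(1-o(1))r\le r$ and $|\mu-m_\star|\le r$;*
- *every acceptance gains at least $L=(1-o(1))\ln(1/\tau^2)$;*
- *a takeover has expected gain at least $\Gamma=\frac12\min(D,\tau)^2-o(\tau^2)$.*

*Then the search step has expected gain at least $(1-o(1))\kappa_k(r)$.*

*Proof.* Since $\tau^{k+2}=2kr^k\ln(1/r)$,
$$
\Big(\frac r\tau\Big)^k=\frac{\tau^2}{2k\ln(1/r)}\to0,
\qquad
\ln\frac1{\tau^2}\sim\frac{2k}{k+2}\ln\frac1r=\frac{\tau^{k+2}}{(k+2)r^k}. \tag{5}
$$
The function $(\tau^2-|x|^2)_+$ is $2\tau$-Lipschitz, and every point of $B(\mu,r')$ is within $2r$ of $m_\star$. By (3), the acceptance probability satisfies
$$
p\ge\frac{(k+2)r'^k}{2\tau^{k+2}}\big[(\tau^2-D^2)_+-4\tau r\big].
$$
By (5), $p(L-1)\ge\frac12(\tau^2-D^2)_+-o(\tau^2)$. Since $\Gamma\le1$, the expected gain is at least
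$$
pL+(1-p)\Gamma\ge\Gamma+p(L-1)\ge\tau^2/2-o(\tau^2).\qquad∎
$$

Call an action $a$ *splitting* if $w(B(a,r-\delta))\ge\theta$ and $w(B(a,r+\delta))\le1-\theta$.

**Lemma 8 (Splitting or clustering).** *Let $0<\theta\le1/16$ and $0\le\delta\le r/10$. Suppose that no action is splitting and that some ball $B(z,r/2)$ has weight at least $\theta$. Then some ball of radius $\Delta=20\sqrt k\,\delta$ has weight at least $1/4$.*

*Proof.* Fix a unit vector $u$. The set of $t\in\mathbb R$ with $w(B(z+tu,r-\delta))\ge\theta$ is compact and contains all $|t|\le r/2-\delta$. Let $t_-$ and $t_+$ be its minimum and maximum, and put $a_\pm=z+t_\pm u$. Then $t_+-t_-\ge4r/5$.

By extremality, the open ball of radius $r-\delta$ about each $a_\pm$ has weight below $\theta$. Since $a_\pm$ is not splitting, $w(B(a_\pm,r+\delta))>1-\theta$. Each shell
$$
\{m:r-\delta\le|m-a_\pm|\le r+\delta\}
$$
thus has weight above $1-2\theta$, and their intersection has weight at least $3/4$.

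On the intersection, $|m-a_-|^2-|m-a_+|^2$ has absolute value at most $4r\delta$. This function is affine in $m$, with gradient $2(t_+-t_-)u$. Any two points $m,m'$ of the intersection therefore satisfy $|u\cdot(m-m')|\le5\delta$.

Now draw means $m,m'$ independently from $w$, and draw $u$ uniformly. By the above and (4),
$$
\tfrac9{16}\le\Pr\big(|u\cdot(m-m')|\le5\delta\big)\le\Pr(|m-m'|\le\Delta)+\tfrac14.
$$
Some value of $m'$ has $w(B(m',\Delta))\ge5/16$. ∎

**Lemma 9 (Lower bound).** *Let $P_z$ be finitely many action laws with confident sets $A_z$, and let $Z\sim\rho$ be a random index. Suppose $\Pr(a\in A_Z)\le\theta<1/2$ for every action $a$. Let $J=\mathbb E\,\mathrm{KL}(P_Z\|Q)<\infty$ for some law $Q$. For candidates built from these laws, with i.i.d. states,*
$$
\liminf_{N\to\infty}\frac{M_N}{\ln N}\ge\frac{1-\theta}{h(\theta)+J}.
$$
*With demonstrations in every round and no verdict, $h(\theta)$ may be omitted. With verdicts only, $J$ may be omitted.*

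*Proof.* Let $s_t=(Z_{t,1},\dots,Z_{t,N})$ have i.i.d. entries of law $\rho$, and let candidate $j$ play $P_{Z_{t,j}}$. Draw $\star$ uniformly. The estimates below are uniform over learners, so we may fix the learner's random seed. Draw $X_t\sim P_{Z_{t,\star}}$ in every round, whether or not it is shown.

Fix $\nu>0$ with $\theta+2\nu<1/2$. Let $n$ be the support size of $\rho$, and put
$$
\zeta=\nu^2/n,\qquad h'=h(\theta+2\nu),\qquad T=\Big\lfloor\frac{\ln N}{h'+J+2\nu}\Big\rfloor.
$$
Let $\pi_t$ be the posterior of $\star$ given the learner's observations in the first $t$ rounds. Let $\sigma$ be the first $t\ge0$ with $\max_j\pi_t(j)>\zeta$.

*Acceptance is unlikely up to time $\sigma$.* Condition on the observations before round $t$, with $t\le\sigma$. Given also $s_t$, the law of $Z_{t,\star}$ is
$$
\rho_t(z)=\sum_j\pi_{t-1}(j)\mathbf 1\{Z_{t,j}=z\}.
$$
Over the draw of $s_t$, this has mean $\rho(z)$ and variance at most $\zeta\rho(z)$. Hence $\mathbb E\|\rho_t-\rho\|_1\le\sqrt{n\zeta}=\nu$. However the proposal depends on $s_t$, it is accepted with probability at most $\theta+\nu$. The expected number of takeovers is therefore at least
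$$
(1-\theta-\nu)\,T\,\Pr(\sigma>T). \tag{6}
$$

*The time $\sigma$ exceeds $T$ with high probability.* Let $b_t$ indicate that $t\le\sigma$ and that round $t$ is accepted. By the Azuma–Hoeffding inequality, with probability $1-o(1)$ the string $b=(b_t)_{t\le T}$ has at most $(\theta+2\nu)T$ ones. There are at most $e^{Th'}$ such strings.

Put $Y=(s_t,X_t)_{t\le T}$. From $(Y,b)$ one can replay the interaction up to time $\min(\sigma,T)$. If $\sigma\le T$, this determines the mode $\hat\jmath$ of $\pi_\sigma$, with ties broken by index. Let $\mathcal L(Y)$ be the list of modes obtained from all the strings just counted. Then $|\mathcal L(Y)|\le e^{Th'}$ and
$$
\zeta\Pr(\sigma\le T)\le\Pr(\sigma\le T,\ \hat\jmath=\star)\le\Pr(\star\in\mathcal L(Y))+o(1).
$$

Compare the law of $(\star,Y)$ with the law in which the $X_t$ are independent draws from $Q$. Under the latter, $Y$ is independent of $\star$. The log-likelihood ratio is
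$$
S=\sum_{t\le T}\ln\frac{dP_{Z_{t,\star}}}{dQ}(X_t).
$$
Under the true law, its summands are i.i.d. with mean $J$. Changing measure gives
$$
\Pr(\star\in\mathcal L(Y))\le\Pr\big(S>T(J+\nu)\big)+\frac{e^{T(J+\nu+h')}}{N}.
$$
The first term tends to zero by the law of large numbers, and the second is at most $e^{-\nu T}$. Thus $\Pr(\sigma\le T)\to0$ as $N\to\infty$. Apply (6) and let $\nu\to0$.

Without verdicts, $Y$ alone determines the mode. The list then has size at most one, and we drop $h'$ from $T$. Without demonstrations, the list depends only on the states, which are independent of $\star$. No change of measure is then needed, and we drop $J$. ∎

***Theorems.***

**Proof of Theorem 1.** *Upper bound.* Set $\tau^2=2\kappa_k(r)$, and let $P_j=\mathcal N(m_j,\Sigma_j)$ be the candidate laws at the current state. If some action is accepted by candidates of total weight at least $\tau^2$, propose it and eliminate. The gain is nonnegative, and is at least $\tau^2$ on a takeover.

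Otherwise, elimination after any acceptance gains at least $\ln(1/\tau^2)$. Put
$$
\bar P=\sum_jw_jP_j,\qquad V=\{j:w_j>0,\ \mathrm{KL}(P_j\|\bar P)\le\tau\}.
$$
By Pinsker's inequality, any two members of $V$ are within $\sqrt{2\tau}$ in total variation. If $V$ is nonempty, use affine coordinates in which one member is $\mathcal N(0,I)$. For each $j\in V$ and unit vector $u$, the projected law $\mathcal N(u\cdot m_j,u^\top\Sigma_ju)$ is then within $\sqrt{2\tau}$ of $\mathcal N(0,1)$. Hence $\|\Sigma_j-I\|_{\rm op}=o(1)$ uniformly on $V$. Mahalanobis radii are affine invariant, so each such confident set contains $B(m_j,(1-o(1))r)$.

Compute $c$ and the tilt from the weights conditioned on $V$. Let $w^{\rm tilt}$ redistribute the weight of $V$ by this tilt, leaving all other weights fixed. Perform the search step. If $V$ is empty, propose any action and take $w^{\rm tilt}=w$.

On acceptance, eliminate. On a takeover, update to
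$$
(1-\sqrt\tau)\,w^{\rm tilt}+\sqrt\tau\,w^{\rm Bayes},
\qquad w_j^{\rm Bayes}=w_j\frac{dP_j}{d\bar P}(X).
$$
The Bayes update has expected gain $\mathrm{KL}(P_\star\|\bar P)\ge0$.

If $\star\notin V$, a takeover gains at least $\tau^{3/2}$ in expectation. Both outcomes then gain at least $\kappa_k(r)$ for small $r$. If $\star\in V$, Lemma 6 with $\delta=0$ and $\beta=o(1)$ verifies the last hypothesis of Lemma 7. The expected gain is then at least $(1-o(1))\kappa_k(r)$. Lemma 5 completes the upper bound.

*Lower bound.* Keep the same $\tau$. In Lemma 9, take $P_z=\mathcal N(z,I)$ and $Q=\mathcal N(0,I)$, with $\eta$ chosen so that $A_z=B(z,r)$. Let $Z$ be uniform on $B(0,\tau)$, rounded to a finite net of that ball. As the mesh tends to zero, we may take
$$
\theta\to(r/\tau)^k,\qquad J=\tfrac12\mathbb E|Z|^2\to\frac{k\tau^2}{2(k+2)}.
$$
By (5), $(r/\tau)^k\to0$ and $h((r/\tau)^k)\sim\tau^2/(k+2)$ as $r\to0$. Thus $h(\theta)+J\sim\tau^2/2=\kappa_k(r)$.

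For $k=2$, we have $\kappa_2(r)=r\sqrt{\ln(1/r)}$ and $q\sim r^2/2$. Hence $\kappa_2(r)\sim\sqrt{q\ln(1/q)}$. ∎

**Proof of Theorem 2.** *The bound for all $q$.* This is the doubling argument of [13]. Propose an action accepted by the largest weight, say $\theta$. On acceptance, keep the weights. On a takeover, eliminate, then double the weights of the survivors that accept $X$, and normalize once. The total before normalization is at most $1-\theta+\theta=1$. The true weight doubles with probability at least $q$, so a takeover gains at least $q\ln2$ in expectation. Apply Lemma 5.

*Sharp upper bound.* Put $L=\ln(1/q)$, $\kappa=q\ln L$ and $\vartheta=2\kappa/L$. If some action is accepted by weight at least $\kappa$, propose it and eliminate. The gain is nonnegative, and is at least $\kappa$ on a takeover.

Otherwise build a list of actions, starting with all candidates unmarked. While some action is accepted by unmarked candidates of total weight at least $\vartheta$, add it to the list and mark those candidates. The list has length at most $1/\vartheta$. Propose a uniform member of the list, or any action if it is empty.

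On acceptance, eliminate. This gains at least $\ln(1/\kappa)=(1-o(1))L$. On a takeover, multiply by $1+q/\vartheta$ the weight of each unmarked candidate that accepts $X$. These candidates have weight below $\vartheta$, so the normalizer is at most $1+q$.

If $\star$ is unmarked, a takeover has expected gain at least
$$
q\ln\Big(1+\frac{L}{2\ln L}\Big)-q=(1-o(1))\kappa,
$$
and an acceptance gains more than $\kappa$. If $\star$ is marked, acceptance has probability at least $\vartheta$. The expected gain is then at least $(1-o(1))\vartheta L-q\ge\kappa$ for small $q$. Apply Lemma 5.

*Lower bound.* Take $K=\lceil L/q\rceil$ actions. Let $P_z$ give mass $q$ to action $z$, and mass $(1-q)/(K-1)<1/K$ to each other action. With $\eta=q$, we have $A_z=\{z\}$. For uniform $\rho$ and $Q$,
$$
\theta=1/K,\qquad h(\theta)\le\frac{\ln(eK)}K=O(q),\qquad J\le q\ln(qK)\le q\ln(L+1).
$$
Lemma 9 gives the claim. ∎

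**Proof of Theorem 3.** Here an acceptance of $a$ eliminates the means outside $B(a,r+\delta)$, and a takeover eliminates those in $B(a,r-\delta)$. Neither removes $\star$.

For (a), set $\tau=\min(1,r)/2$ and $\theta=1/16$. For (b), set $\tau^2=2\kappa_k(r)$ and $\theta=\tau^2$. Let $\Delta=20\sqrt k\,\delta$. In each round, use the first case below that applies. The guess is arbitrary unless specified.

*Case 1: there is a splitting action.* Propose it and eliminate. Either verdict gains at least $\theta$.

*Case 2: some ball $B(z,\Delta)$ has weight at least $1/4$.* Guess $z$. Propose $a=z+(r-\Delta-\delta)u$ for a uniform unit vector $u$, and eliminate. Since $\Delta+\delta\le r$, we have $B(z,\Delta)\subseteq B(a,r-\delta)$. A takeover therefore gains at least $1/4$.

Suppose the guess is wrong, so that $|\mu-z|>84k\delta\ge4\sqrt k(\Delta+\delta)$. By (4) and symmetry, $u\cdot(z-\mu)>\Delta+\delta$ with probability at least $3/8$. On that event $|a-\mu|\ge u\cdot(a-\mu)>r$, and there is a takeover. If the guess is right, the round is bad exactly when there is a takeover. In both situations $\Pr(\text{takeover})\ge\frac38\Pr(\text{bad})$, so the expected gain is at least $\frac3{32}\Pr(\text{bad})$.

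*Case 3: neither case applies.* By Lemma 8, every ball of radius $r/2$ has weight below $\theta$.

For (a), force a takeover by proposing an action farther than $r+\delta$ from all the $m_j$. Replace $w$ by the average of two normalized updates. The first is the tilt. Since $\tau\le1/2$ and $\delta\le\tau/32$, Lemma 6 bounds its expected gain below by
$$
\tfrac38\tau^2\,\mathbf 1\{D>\tau\}-\tau^2/16.
$$
The second multiplies the weights in $B(c,\tau)$ by $1+\tau^2$. This ball has weight below $1/16$, so the gain is at least
$$
\tfrac38\tau^2\,\mathbf 1\{D\le\tau\}-\tau^2/16.
$$
The average has expected gain at least $\tau^2/8=\min(1,r)^2/32$.

For (b), perform the search step, eliminating on acceptance and tilting on a takeover. By the volume bound for covers, a ball of radius $r+\delta$ is covered by at most $(5+4\delta/r)^k\le6^k$ balls of radius $r/2$. An acceptance thus gains at least $\ln(1/(6^k\tau^2))$. Since $\delta\le r=o(\tau)$, Lemmas 6 and 7 give an expected gain of at least $(1-o(1))\kappa_k(r)$.

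Lemma 5, applied to bad rounds, now proves (a) and (b).

For (c), apply Lemma 9 with three equally likely means $0$ and $\pm3re_1$, where $e_1$ is a unit vector. No action is accepted by two of them, so $\theta=1/3$. Taking $Q$ to be their mixture gives $J\le\ln3$. Finally, $\frac23/(h(1/3)+\ln3)>\frac13$. ∎

**Proof of Proposition 4.** (a) Let $r\le1/3$. In every round, propose $c$ and tilt with $\tau=r$. By Lemma 6, the expected gain is nonnegative, and is at least $3r^2/8$ whenever $c$ is outside the confident set. Lemma 5 gives $M_N\le8\ln N/(3r^2)$. For the lower bound, use the three means above with $Q=\mathcal N(0,I)$, so that $J=3r^2$. Lemma 9 without verdicts gives $\liminf M_N/\ln N\ge2/(9r^2)$.

(b) Put $\kappa=r^k\ln(1/r)$, and use elimination only. If some action is accepted by weight at least $\kappa$, propose it, so that a rejection gains at least $\kappa$. Otherwise propose a uniform point of $B(0,2)$. It is accepted with probability $(r/2)^k$, and then gains at least $\ln(1/\kappa)\sim k\ln(1/r)$. Lemma 5 gives the upper bound. For the lower bound, let $Z$ be uniform on the unit ball, rounded to a fine net. Then $\theta\to r^k$ as the mesh tends to zero, and Lemma 9 without demonstrations gives
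$$
\liminf_{N\to\infty}\frac{M_N}{\ln N}\ge\frac{1-r^k}{h(r^k)}\sim\frac1{k\,r^k\ln(1/r)}.\qquad∎
$$
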